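# How much does weight sharing save when the first layer is trained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Misiakiewicz and Montanari proved that building a group of degeneracy $\alpha\le 1$ into a random features model divides the required width and sample size by $d^\alpha$. We determine how much of this gain extends to two-layer networks whose first layer is optimized. For translation groups and invariant polynomial targets of degree $\ell\ge3$, the ratio of the optimal fully connected width to the optimal convolutional width lies between
$$d^{\alpha/\ell}\qquad\text{and}\qquad d^{C\alpha(\log \ell)^2/\ell}.$$
Weight sharing therefore always saves a power of $d$, but the exponent is of order $1/\ell$ up to logarithms. For signals with many channels, we locate the exponent between $\alpha/\ell$ and essentially $\alpha/(\ell-1)$. For polynomial activations, the gain in sample size over fully connected least squares obeys the same upper bound. The main construction is a nearly optimal rank decomposition of tensors with arbitrary entries on a hyperplane. The resulting networks compute invariant functions, yet their first layer cannot be symmetric.

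## 1 Introduction

Suppose we want to fit a translation invariant function of a signal with $m$ channels. The signal lives on a periodic grid $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_\nu}$, with $\nu$ fixed. Thus $x\in\mathbb R^{G\times[m]}$, and $G$ acts by translating all channels together. We write
$$K=|G|,\qquad d=Km,\qquad K\asymp d^\alpha\quad\text{for a fixed }\alpha\in(0,1].$$
The input is uniform on $\mathbb S^{d-1}(\sqrt d)$, and $\|\cdot\|$ is the corresponding $L^2$ norm.

Let $(\mathcal Sf)(x)=K^{-1}\sum_{g\in G}f(g\cdot x)$. We compare fully connected networks with convolutional networks that use global average pooling:
$$\mathcal F^N_{\rm FC}=\Big\{\sum_{i=1}^Na_i\,\sigma(\langle w_i,x\rangle+b_i):\ a_i,b_i\in\mathbb R,\ w_i\in\mathbb R^d\Big\},\qquad \mathcal F^N_{\rm inv}=\{\mathcal SF:F\in\mathcal F^N_{\rm FC}\}.$$
The two classes have the same number of parameters. Unrolling the convolution gives $\mathcal F_{\rm inv}^N\subseteq\mathcal F_{\rm FC}^{KN}$, so weight sharing saves at most a factor $K$ in width.

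Quantifying this saving is the motivating question of [MMM21]. For optimized weights, that paper shows that the invariant class is never worse. It then draws the first layer at random and freezes it. In that model, fitting an invariant polynomial of degree $\ell$ takes about $d^\ell$ standard features, but only about $d^{\ell-\alpha}$ invariant ones. The same holds for the number of samples.

It is natural to expect the full factor $d^\alpha$ for optimized weights as well. A generic polynomial of degree $\ell$ requires order $d^{\ell-1}$ neurons, and a fully connected network has no evident way to profit from invariance. We show that this expectation is false, and we find the correct order of the exponent.

**Definition 1 (Optimal width).** Let $\mathcal P_\ell(G)$ be the space of $G$-invariant polynomials of degree at most $\ell$ on the sphere. Fix any $\eta\in[0,1/20]$. For $\star\in\{{\rm FC},{\rm inv}\}$, let $N_\star$ be the least $N$ such that
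$$\inf_{F\in\mathcal F^N_\star}\|f-F\|^2\le\eta\|f\|^2\qquad\text{for every }f\in\mathcal P_\ell(G).$$

Our results hold for fixed $\ell\ge3$ as $d\to\infty$.

**Invariance gain: width.** Up to constants, $N_{\rm FC}/N_{\rm inv}$ lies between $K^{1/\ell}$ and $K^{\gamma}$. Here $\gamma=O((\log\ell)^2/\ell)$, and we can take $\gamma=0.96$ in every degree. If the number of channels is a sufficiently large power of $K$, any $\gamma>1/(\ell-1)$ is admissible.

**Invariance gain: sample size.** With a polynomial activation, least squares over fully connected networks learns $\mathcal P_\ell(G)$ from about $d^\ell K^{-1+\gamma}$ samples. Every estimator needs order $d^\ell/K$ samples, even if it is given the group.

**Symmetry breaking.** A network whose set of first-layer weights is closed under translations needs order $d^{\ell-1}/\log d$ neurons or more. The smallest networks for typical invariant targets are polynomially smaller than this.

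| Width needed for $\mathcal P_\ell(G)$ | Fully connected | Invariant | Gain |
|---|---|---|---|
| Random first layer [MMM21] | $d^{\ell}$ | $d^{\ell-\alpha}$ | $d^\alpha$ |
| Optimized first layer | $d^{\ell-1-\alpha+\alpha\tilde\Theta(1/\ell)}$ | $d^{\ell-1-\alpha}$ | $d^{\alpha\tilde\Theta(1/\ell)}$ |

*Table 1. Here $\tilde\Theta$ hides powers of $\log\ell$.*

These results concern what the architectures can represent and what empirical risk minimization can learn. Our networks use smooth activations and large coefficients that cancel. We make no claim about gradient descent or about norm-constrained networks.

### 1.1 Related literature

**Gains from invariance.** Gains of the order of the group size were proved for kernel and random features models in [MMM21], and for kernels in fixed dimension in [BVB21, TJ23]. Advantages of convolutional networks under particular classes of training algorithms appear in [LZA20, MW26]. These works do not determine the optimal fully connected width. From approximation theory we borrow sign counting [War68, Mai99] and the finite differences of [Mha96].

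**Tensors supported on a hyperplane.** In the Fourier basis, a translation invariant form has arbitrary coefficients on $\{c_1+\dots+c_\ell=0\}$. For $\ell=3$, tensors with such supports yield explicit linear lower bounds on border rank [LM19, Lov26]. We study the hardest members of the family, which need not be explicit. Our lower bound restricts to small blocks with independent entries, as Goldreich and Tal did for random Toeplitz matrices [GT16].

**Communication protocols and caching.** The closest precedent for our upper bounds is [PRS97]. It connects protocols for shifts to tensor decompositions, and obtains an $o(n^2)$ bound on the contact rank of polynomial multiplication. Power savings for related protocols on bits are in [Amb96, BGKL03]. Lemma 6 below is a higher-order form of this connection. Our bound for small degrees combines the polynomial protocol of [BGKL03] with interpolation on typical values, as in [AW17].

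Our other two constructions add up many requests and confine the interference to a small fixed set. This is the principle of coded caching [MN14]. The use of lattice spheres comes from [Beh46, AMS12]. To our knowledge, the rank exponent $\tilde\Theta(1/\ell)$, the construction attaining it, and the consequences for networks are new.

## 2 Examples

**Example 1 (One- and two-dimensional images).** Take $m=1$ and $G=\mathbb Z_d$ or $G=\mathbb Z_{d_1}\times\mathbb Z_{d_2}$. These are the two cyclic groups of [MMM21], with $\alpha=1$.

**Example 2 (Translations in one direction).** For $D\times D$ images with horizontal translations only, take $G=\mathbb Z_D$ and treat the rows as channels. Then $\alpha=1/2$.

**Example 3 (Band-limited signals).** Let the circle act on trigonometric polynomials with $d$ real coefficients, $d$ odd. The subgroup of shifts by multiples of $1/d$ is orthogonally conjugate to the group $\mathbb Z_d$ of Example 1. Our upper bounds for fully connected networks therefore apply to this continuous group too, with $K=d$.

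## 3 Invariant networks

**Assumption 1.** The activation $\sigma$ belongs to $C^\ell(\mathbb R)$ and is not a polynomial of degree less than $\ell$.

All our width lower bounds use one random target. For a set $S$ of $\ell$ coordinates, let $Y_S$ be the monomial $\prod_{j\in S}x_j$, normalized in $L^2$. The $Y_S$ are orthonormal spherical harmonics of degree $\ell$. Draw an independent uniform sign for each $G$-orbit of such sets, and let $\zeta_S$ be the sign of the orbit of $S$. Define
$$f_*=\binom d\ell^{-1/2}\sum_{|S|=\ell}\zeta_SY_S.\tag{1}$$
Then $f_*\in\mathcal P_\ell(G)$ and $\|f_*\|=1$.

The benchmark for invariant networks is given by a parameter count.

**Theorem 1 (Width of invariant networks).** *Under Assumption 1, $N_{\rm inv}\asymp d^{\ell-1}/K$.*

## 4 Fully connected networks

Let $H$ be the binary entropy function. With $C_0$ the absolute constant from Proposition 2 below, set
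$$\gamma_\ell=\min\Big\{C_0\frac{(\log\ell)^2}{\ell},\ \ H\Big(\min\Big\{\frac38,\frac1{\sqrt{\ell-1}}\Big\}\Big)\Big\}.$$

**Theorem 2 (Width of fully connected networks).** *Let $\ell\ge3$ and let Assumption 1 hold.*

*(a) For every $\gamma>\gamma_\ell$,*
$$N_{\rm FC}=O_d\big(d^{\ell-1}K^{-1+\gamma}\big).\tag{2}$$

*(b) For every $\gamma>1/(\ell-1)$ there is $\alpha_0(\ell,\gamma)>0$ such that (2) holds whenever $\alpha\le\alpha_0$.*

*(c) There is $c>0$ such that, with probability tending to one, every $F\in\mathcal F^N_{\rm FC}$ with $N\le c\,d^{\ell-1}K^{-1+1/\ell}$ satisfies $\|f_*-F\|^2\ge1/16$. Hence*
$$N_{\rm FC}=\Omega_d\big(d^{\ell-1}K^{-1+1/\ell}\big).$$

The upper bounds hold for every target and arbitrarily small error. The lower bound holds for most targets of the form (1) and for constant error. It remains valid if each neuron has its own continuous activation.

**Remark 4.1.** The constant $C_0$ is large, so the second term in $\gamma_\ell$ is the relevant one in small degrees. For example, cyclic cubics need order $d$ filters, which unroll to $d^2$ neurons. The optimal fully connected width is between $d^{4/3}$ and $d^{1.96}$. We do not determine the exact exponent for a fixed $\ell$.

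The small networks of Theorem 2 also have a statistical consequence. Let $y_i=f(x_i)+\varepsilon_i$ for $i\le n$, with i.i.d. uniform inputs and independent noise $\varepsilon_i\sim\mathsf N(0,\sigma_\varepsilon^2)$.

**Theorem 3 (Sample size).** *Let $\sigma$ be a polynomial of degree at least $\ell$, and let $\gamma$ be as in Theorem 2(a) or (b).*

*(a) Take $N=\lceil Cd^{\ell-1}K^{-1+\gamma}\rceil$ for a large enough constant $C$. Let $\hat f\in\mathcal F^N_{\rm FC}$ minimize $\sum_i(y_i-\hat f(x_i))^2$ up to an additive $\sigma_\varepsilon^2$. If $n\ge d^{\ell+\delta}K^{-1+\gamma}$ for a fixed $\delta>0$, then for every sequence of targets $f\in\mathcal P_\ell(G)$,*
$$\|\hat f-f\|^2=o_{d,\mathbb P}(1)\,\sigma_\varepsilon^2.$$

*(b) For every estimator $\hat f$,*
$$\sup_{f\in\mathcal P_\ell(G),\ \|f\|=1}\mathbb E\|\hat f-f\|^2\ge1-nK\Big/\binom d\ell.$$

Thus no architecture or estimator improves on the sample size of fully connected least squares, over this class, by more than a factor $K^\gamma d^{o(1)}$.

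## 5 Comparison with symmetric first layers

An intermediate option is to keep a translation symmetric first layer and untie everything else. This is more flexible than unrolling: the coefficients are free, and periodic filters have short orbits that cost fewer than $K$ neurons. Even so, it gives no polynomial saving.

**Proposition 1.** *There is $c>0$ such that the following holds with probability tending to one. For every $G$-stable set $W\subset\mathbb R^d$ with $|W|\le c\,d^{\ell-1}/\log d$, and all continuous functions $\psi_w$,*
$$\Big\|f_*-\sum_{w\in W}\psi_w(\langle w,\cdot\rangle)\Big\|^2\ge\frac18.$$

By Theorem 2, requiring a symmetric first layer multiplies the number of neurons by at least $K^{1-\gamma}/\log d$, up to a constant. In large degree, this is almost the whole group size.

## References

[AMS12] N. Alon, A. Moitra, B. Sudakov, *Nearly complete graphs decomposable into large induced matchings and their applications*, STOC 2012.

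[Amb96] A. Ambainis, *Upper bounds on multiparty communication complexity of shifts*, STACS 1996.

[AW17] J. Alman, R. Williams, *Probabilistic rank and matrix rigidity*, STOC 2017.

[Bec92] W. Beckner, *Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$*, PNAS 89 (1992).

[Beh46] F. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, PNAS 32 (1946).

[BGKL03] L. Babai, A. Gál, P. Kimmel, S. Lokam, *Communication complexity of simultaneous messages*, SIAM J. Comput. 33 (2003).

[BVB21] A. Bietti, L. Venturi, J. Bruna, *On the sample complexity of learning under invariance and geometric stability*, arXiv:2106.07148.

[GJ95] P. Goldberg, M. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning 18 (1995).

[GT16] O. Goldreich, A. Tal, *Matrix rigidity of random Toeplitz matrices*, STOC 2016.

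[LM19] J. M. Landsberg, M. Michałek, *Towards finding hay in a haystack: explicit tensors of border rank greater than $2.02m$ in $\mathbb C^m\otimes\mathbb C^m\otimes\mathbb C^m$*, arXiv:1912.11927.

[Lov26] B. Lovitz, *Explicit tensors beyond the linear flattening barrier*, arXiv:2610.08504.

[LZA20] Z. Li, Y. Zhang, S. Arora, *Why are convolutional nets more sample-efficient than fully-connected nets?*, arXiv:2010.08515.

[Mai99] V. Maiorov, *On best approximation by ridge functions*, J. Approx. Theory 99 (1999).

[Mha96] H. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation 8 (1996).

[MMM21] S. Mei, T. Misiakiewicz, A. Montanari, *Learning with invariances in random features and kernel models*, arXiv:2102.13219.

[MN14] M. Maddah-Ali, U. Niesen, *Fundamental limits of caching*, IEEE Trans. Inform. Theory 60 (2014).

[MW26] F. Mori, M. Weber, *The role of locality and weight sharing in convolutional neural networks*, arXiv:2610.30118.

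[NW94] N. Nisan, A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci. 49 (1994).

[PRS97] P. Pudlák, V. Rödl, J. Sgall, *Boolean circuits, tensor ranks, and communication complexity*, SIAM J. Comput. 26 (1997).

[TJ23] B. Tahmasebi, S. Jegelka, *The exact sample complexity gain from invariances for kernel regression*, arXiv:2303.14269.

[War68] H. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968).

## Appendix A. Intuition for the proof of Theorem 2

An invariant tensor has about $d^\ell/K$ free entries, and a rank-one tensor has order $d$ parameters. To approach rank $d^{\ell-1}/K$, each rank-one term must carry nearly $d$ of the entries. In the Fourier basis the entries lie on a hyperplane. A rank-one term that passes through many different frequencies also creates unwanted entries off that hyperplane.

We divide the $\ell$ tensor factors into *teams* of size $O(\log\ell)$. A single team can pack the entries with an overhead of $K^{O(\epsilon\log\ell)}$, while forcing every unwanted entry into a fixed set of density $K^{-\epsilon}$. This set depends only on the indices of that team.

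We then apply inclusion–exclusion over the teams. The densities multiply, but the overhead is paid only once in each term. With $1/\epsilon$ teams, the remaining error has density $1/K$ and can be removed directly. There are about $\ell/\log\ell$ teams, so the overhead is $K^{O((\log\ell)^2/\ell)}$.

For the lower bound, a random set of about $dK^{-1/\ell}$ coordinates is too small to reveal the symmetry. On those coordinates, $f_*$ looks like an unstructured random polynomial.

## Appendix B. Proof of the main theorems

### B.1 Notations and the main proposition

Constants may depend on $\ell,\nu,\gamma,\sigma$, but not on $d$ or $K$. Tensor rank is over $\mathbb C$. We use the bound $\sum_{i\le\theta r}\binom ri\le2^{rH(\theta)}$ for $\theta\le1/2$.

Let $I=\{0,\dots,K-1\}\times[m]$ and $V=\mathbb C^I$, with basis $e_{c,a}$. We call $c$ the *frequency* and $a$ the *channel*. We set $e_{c,a}=0$ for integers $c\notin[0,K)$. A tensor $T\in V^{\otimes\ell}$ is *supported on a hyperplane* if, for some integer $s$, the frequencies of every basis tensor occurring in $T$ sum to $s$.

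**Proposition 2.** *Let $\ell\ge3$. Every tensor supported on a hyperplane has rank at most $C(\ell,\gamma)\,d^{\ell-1}K^{-1+\gamma}$ in each of the following cases:*

*(a) $\gamma>C_0(\log\ell)^2/\ell$, where $C_0$ is an absolute constant;*

*(b) $\gamma>H(\min\{3/8,(\ell-1)^{-1/2}\})$;*

*(c) $\gamma>1/(\ell-1)$ and $m\ge K^{C_1}$, where $C_1=C_1(\ell,\gamma)$.*

Part (a) is proved in Appendix C, and parts (b) and (c) in Appendix D. Every tensor has rank at most $d^{\ell-1}$, so in those proofs we may take $K$ large.

### B.2 Upper bounds in Theorems 1 and 2

**Lemma 1.** *A product of $k\le\ell$ real linear forms is a uniform limit on the sphere of elements of $\mathcal F^C_{\rm FC}$, for a constant $C$. If $\sigma$ is a polynomial, the product belongs to $\mathcal F^C_{\rm FC}$.*

*Proof.* By polarization, the product is a linear combination of at most $2^k$ powers $z^k$, with $z=\langle w,x\rangle$. By Assumption 1 there is $b$ with $\sigma^{(k)}(b)\ne0$. Then
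$$t^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b+jtz)\longrightarrow\sigma^{(k)}(b)z^k\qquad(t\to0),$$
uniformly for bounded $z$.

If $\sigma$ is a polynomial of degree $L$, the coefficient of $t^k$ in $\sigma(b+tz)$ is $\sigma^{(k)}(b)z^k/k!$. By interpolation, this coefficient is a fixed linear combination of the values at $L+1$ choices of $t$. ∎

Let $f\in\mathcal P_\ell(G)$. Averaging a polynomial representative over $G$, we write $f=\sum_{k\le\ell}f_k$, with each $f_k$ homogeneous and invariant on $\mathbb R^d$. Any form of degree $k\ge1$ is a sum of $d^{k-1}$ products of linear forms, obtained by summing over its last index.

**Step 1. Invariant networks.** Every nonconstant monomial has a translate containing one of the coordinates $x_{0,a}$, $a\in[m]$. For $k\ge2$ we therefore have $f_k=\mathcal S(\sum_ax_{0,a}p_a)$, with each $p_a$ a form of degree $k-1$. The expression inside $\mathcal S$ is a sum of $md^{k-2}$ products. The terms $f_0$ and $f_1$ need one product each. Lemma 1 gives $N_{\rm inv}=O(md^{\ell-2})=O(d^{\ell-1}/K)$.

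**Step 2. Fully connected networks.** The terms with $k<\ell$ need $O(d^{\ell-2})=O(d^{\ell-1}/K)$ products.

For $f_\ell$, pass to the Fourier coordinates $\hat x_{c,a}$, where $c\in G$ indexes the characters. A translation multiplies each monomial in these coordinates by a character value. By invariance, only monomials with $c_1+\dots+c_\ell=0$ in $G$ occur.

Number the elements of $G$ by
$$\iota(c)=\sum_{j=1}^\nu c^{(j)}n_1\cdots n_{j-1},\qquad0\le c^{(j)}<n_j.$$
If $\sum_ic_i=0$ in $G$, then $\sum_ic_i^{(j)}\in\{0,n_j,\dots,(\ell-1)n_j\}$ for each $j$. Hence $\sum_i\iota(c_i)$ takes at most $\ell^\nu$ values. The coefficient tensor of $f_\ell$ is thus a sum of at most $\ell^\nu$ tensors supported on hyperplanes.

By Proposition 2, $f_\ell$ is a sum of $O(d^{\ell-1}K^{-1+\gamma})$ products of $\ell$ complex linear forms. The real part of each is a sum of at most $2^\ell$ products of real linear forms. Lemma 1 now proves Theorem 2(a). For Theorem 2(b), note that $m\ge K^{C_1}$ for large $d$ whenever $\alpha<1/(C_1+1)$. If $\sigma$ is a polynomial, all these representations are exact. ∎

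### B.3 Lower bounds in Theorems 1 and 2, and Proposition 1

We use Warren's theorem in the following form [War68, GJ95]. Given $M$ real polynomials of degree at most $k$ in $p\le M$ variables, the number of their sign patterns in $\{-,0,+\}^M$ is at most
$$(8ekM/p)^p.\tag{3}$$

**Lemma 2.** *There is $c_\ell>0$ with the following property. Let $P_1,\dots,P_M$ be polynomials of degree at most $\ell+1$ in $p\le c_\ell M$ variables, and let $\zeta_1,\dots,\zeta_M$ be independent uniform signs. With probability at least $1-e^{-M/16}$, every $\theta\in\mathbb R^p$ satisfies $\zeta_jP_j(\theta)\le0$ for at least $M/4$ indices $j$.*

*Proof.* For a fixed sign pattern, Hoeffding's inequality bounds the failure probability by $e^{-M/8}$. For small $c_\ell$, the count (3) is at most $e^{M/16}$. Take a union bound. ∎

By the Funk–Hecke formula, for continuous $\psi$ and $w\in\mathbb R^d$ there is a scalar $\kappa$ such that
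$$\langle\psi(\langle w,\cdot\rangle),Y_S\rangle=\kappa\prod_{j\in S}w_j\qquad\text{for all }|S|=\ell.\tag{4}$$
We treat the scalars $\kappa$ as free variables, one for each neuron. Say that $F$ *misses* $S$ if $\zeta_S\langle F,Y_S\rangle\le0$. By Bessel's inequality,
$$\|f_*-F\|^2\ \ge\ \text{the fraction of all $\ell$-sets that $F$ misses}.\tag{5}$$

**Step 1. Invariant networks.** Only $O(d^{\ell-1})$ sets $S$ are fixed by a nonzero translation $g$. To see this, take $u,u+g\in S$ and a third element $v\in S$. Either $v=u-g$, or $v+g$ is a fourth element of $S$. In both cases one element is determined by the others.

For large $d$, there are therefore $M\ge\binom d\ell/(2K)$ orbits of full size $K$. If $F\in\mathcal F^N_{\rm inv}$, then $\langle F,Y_S\rangle$ is constant on each orbit. By (4), it is a polynomial of degree $\ell+1$ in $N(d+1)$ variables.

Suppose $N(d+1)\le c_\ell M$. By Lemma 2, with probability tending to one, every such $F$ misses at least $M/4$ full orbits. By (5), its error is at least $1/8$. This completes the proof of Theorem 1.

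**Step 2. Symmetric first layers.** Applying $\mathcal S$ to the network of Proposition 1 does not increase its error. The result has the form $\sum_i\mathcal S[\psi_i(\langle w_i,\cdot\rangle)]$, where the $w_i$ represent the orbits in $W$.

Let $N=|W|$, and let the stabilizer of $w_i$ have index $k_i$, so that $\sum_ik_i=N$. Given its stabilizer, $w_i$ lies in a subspace of dimension $mk_i$. Once the stabilizers are fixed, there are thus at most $2mN$ variables.

A subgroup of index $k$ is determined by the $k$ characters that are trivial on it. Hence there are at most $(2K)^N$ possible lists of stabilizers with total index at most $N$. For $N\le cd^{\ell-1}/\log d$ and small $c$, we have both $2mN\le c_\ell M$ and $(2K)^N\le e^{M/32}$. The argument of Step 1 and a union bound over the lists prove Proposition 1.

**Step 3. Fully connected networks.** Let $\rho=K^{-1/\ell}/(16\ell^2)$ and $q=\lfloor\rho d\rfloor$, so that $q\to\infty$. Let $A$ be a uniformly random set of $q$ coordinates. Call an $\ell$-set $S\subseteq A$ *isolated* if no other set in its orbit is contained in $A$.

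Conditionally on $S\subseteq A$, the probability that $gS\subseteq A$ is at most $\rho^{|gS\setminus S|}$. The action on coordinates is free, so at most $\ell^2$ translations satisfy $gS\cap S\neq\emptyset$. Therefore
$$\mathbb P(S\text{ is not isolated}\mid S\subseteq A)\le\ell^2\rho+K\rho^\ell\le1/8.$$
By Markov's inequality, for at least $3/4$ of the sets $A$, at least half of their $\ell$-subsets are isolated.

Fix such an $A$. Its isolated subsets carry independent signs. By (4), the coefficients $\langle F,Y_S\rangle$ with $S\subseteq A$ are polynomials in only $N(q+1)$ variables. Suppose $N\le c'q^{\ell-1}$ with $c'$ small. Lemma 2 shows that, except with probability $\delta_d=\exp(-\binom q\ell/32)$,
$$\text{every }F\in\mathcal F^N_{\rm FC}\text{ misses at least $1/8$ of the $\ell$-subsets of }A.\tag{6}$$

Apply Markov's inequality again. With probability at least $1-4\delta_d$ over the signs, (6) holds for at least half of all sets $A$. Averaging over $A$, every $F\in\mathcal F^N_{\rm FC}$ then misses at least $1/16$ of all $\ell$-sets. Since $q^{\ell-1}\asymp d^{\ell-1}K^{-1+1/\ell}$, inequality (5) proves Theorem 2(c). ∎

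### B.4 Proof of Theorem 3

Let $L=\deg\sigma$ and $p=N(d+2)$. The hypothesis on $n$ gives $p\log n/n\to0$. By Section B.2, $f\in\mathcal F^N_{\rm FC}$. For a network $F$, put $u=F-f$ and $\mathbf u=(u(x_i))_{i\le n}$. Each value $u(x)$ is a polynomial of degree at most $L+1$ in the $p$ network parameters.

**Step 1. Comparing norms.** Spherical hypercontractivity [Bec92] gives $\|u\|_{L^4}^2\le3^L\|u\|^2$ for polynomials of degree at most $L$. By the Paley–Zygmund inequality,
$$\mathbb P\big(u(x)^2\ge\|u\|^2/2\big)\ge9^{-L}/4.$$
By (3), the sets $\{x:u(x)^2\ge t\}$ form a class of VC dimension $O(p)$. Their empirical frequencies therefore converge uniformly to their probabilities. With probability tending to one, $|\mathbf u|^2\ge cn\|u\|^2$ for all $F$.

**Step 2. Controlling the noise.** Condition on the inputs. Consider the following polynomials in the parameters:
$$u(x_i),\qquad n^2u(x_i)^2-k^2|\mathbf u|^2\qquad(i,k\in[n]).$$
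Their signs determine each coordinate of $\mathbf u/|\mathbf u|$ to within $1/n$. By (3), these unit vectors have an $n^{-1/2}$-net of size at most $(Cn^2)^p$. A Gaussian union bound gives
$$Z:=\sup_{F:\ \mathbf u\ne0}\frac{\langle\varepsilon,\mathbf u\rangle}{|\mathbf u|}=O_{d,\mathbb P}\big(\sigma_\varepsilon\sqrt{p\log n}\big).$$
For $F=\hat f$, comparison with $f$ yields $|\mathbf u|^2\le2Z|\mathbf u|+\sigma_\varepsilon^2$. Hence $|\mathbf u|^2\le4Z^2+2\sigma_\varepsilon^2$. Together with Step 1, this proves (a).

**Step 3. The lower bound.** The space $\mathcal P_\ell(G)$ has dimension $D\ge\binom d\ell/K$, since the orbit sums of the $Y_S$ are orthogonal. Draw $f$ uniformly from its unit sphere. Let $f^\perp$ be the projection of $f$ onto the subspace of polynomials vanishing at all $x_i$. This subspace has dimension at least $D-n$.

Changing the sign of $f^\perp$ preserves both the law of $f$ and the data. Hence
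$$\mathbb E\|\hat f-f\|^2\ge\mathbb E\|f^\perp\|^2\ge1-n/D.\qquad∎$$

## Appendix C. Proof of Proposition 2(a)

Fix an integer $k\ge6$, to be chosen in terms of $\ell$, and put
$$\tau=2^k,\qquad b=3k,\qquad Q=2^b=\tau^3,\qquad J=32b,$$
$$R=16\Big\lceil\frac{\log_2K}{16b}\Big\rceil,\qquad\Delta=\frac R{\tau^2}.$$
Then $K\le Q^R\le Q^{16}K$. In this appendix, $\lesssim$ hides a factor $C(\log K)^C$, with $C$ depending only on $k$ and $\ell$. We write $\mathbf 1$ for the all-ones vector.

### C.1 Auxiliary lemmas

The first lemma provides a set of lattice points whose growth under small shifts and whose tail probabilities have exponents of the same order $\Delta$.

**Lemma 3.** *There are a nonempty set $B\subset\mathbb Z^R\cap(-Q/2,Q/2)^R$ and a set $B^+\subset\mathbb Z^R$, with $|B^+|\lesssim e^\Delta|B|$, such that the following holds. For every $u\in\{0,1\}^R$, the set*
$$B_u=\{x\in B:|\langle2u-\mathbf 1,x\rangle|\ge R/8\}$$
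*satisfies $|B_u|\lesssim e^{-\Delta/256}|B|$ and $(B\setminus B_u)+u\subseteq B^+$.*

*Proof.* Let $\omega(x)=\exp(-|x|^2/(2\tau^2))$ and $Z=\sum_{x\in\mathbb Z^R}\omega(x)$. The Fourier transform of $\omega$ is positive, so Poisson summation gives
$$\sum_{x\in\mathbb Z^R}\omega(x-v)\le Z\qquad\text{for all }v\in\mathbb R^R.\tag{7}$$
Let $X$ have law $\omega/Z$ on $\mathbb Z^R$. Its coordinates are independent and symmetric. Completing the square and using (7), we get $\mathbb Ee^{\langle\lambda,X\rangle}\le e^{\tau^2|\lambda|^2/2}$. Consequently $\mathbb EX_i^2\le\tau^2$, and
$$\mathbb P\big(|\langle2u-\mathbf 1,X\rangle|\ge R/8\big)\le2e^{-\Delta/128}.\tag{8}$$

By Chebyshev's inequality and $\tau\ge64$,
$$\mathbb P\big(X\in(-Q/2,Q/2)^R\big)\ge(1-4\tau^{-4})^R\ge e^{-\Delta/256}.$$
On this event, $|X|^2$ takes at most $RQ^2$ values. Let $\rho$ be the most likely one, and let $B$ consist of the lattice points of the open cube with $|x|^2=\rho$. Each point of $B$ has probability $1/\Lambda$, where $\Lambda=Ze^{\rho/(2\tau^2)}$. Thus
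$$\Lambda\le RQ^2e^{\Delta/256}|B|.$$
By (8), $|B_u|\le2e^{-\Delta/128}\Lambda\lesssim e^{-\Delta/256}|B|$.

For $x\in B\setminus B_u$,
$$|x+u-\tfrac12\mathbf 1|^2=\rho+\langle2u-\mathbf 1,x\rangle+R/4\le\rho+3R/8.$$
Define $B^+=\{z\in\mathbb Z^R:|z-\frac12\mathbf 1|^2\le\rho+3R/8\}$. Inequality (7) gives $|B^+|\le\Lambda e^{3\Delta/16}\lesssim e^\Delta|B|$. ∎

The second lemma writes every frequency as a sum of $J$ codewords.

**Lemma 4.** *There are codes $\mathcal C_1,\dots,\mathcal C_J\subseteq\{0,1\}^R$ of minimum Hamming distance at least $R/4$, and maps*
$$\phi_j(x)=\pm2^{p_j}\sum_{i=1}^Rx_iQ^{i-1},\qquad0\le p_j<b,$$
*such that every integer $c\in[0,K)$ can be written as $c=\sum_{j=1}^J\phi_j(u_j(c))$ with $u_j(c)\in\mathcal C_j$.*

*Proof.* The binary expansion of $c$ gives
$$c=\sum_{p<b}2^p\sum_{i=1}^Rv_{p,i}Q^{i-1},\qquad v_p\in\{0,1\}^R.$$
Split $[R]$ into 16 equal blocks, and split each $v_p$ accordingly.

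Fix a block. On its complement, a greedy choice gives a binary code of distance at least $R/4$ and size at least
$$2^{(15R/16)(1-H(4/15))}\ge2^{R/16}.$$
Let $E$ map the binary vectors supported on the block injectively into this code. Then $v=(v+E(v))-E(v)$. As $v$ varies, both $\{v+E(v)\}$ and $\{E(v)\}$ are binary codes of distance at least $R/4$. Altogether this uses $2\cdot16\cdot b=J$ codes. ∎

### C.2 One team

For an index $\xi\in I^{J+1}$, let $e_\xi\in V^{\otimes(J+1)}$ be the corresponding basis tensor, and let $|\xi|$ be the sum of its frequencies.

**Lemma 5.** *There are a set $\mathcal E\subseteq I^{J+1}$, tensors $M_\xi$ for $\xi\in I^{J+1}$, and labels $\lambda(\xi)$ for $\xi\notin\mathcal E$, with the following properties.*

*(i) $|\mathcal E|\lesssim e^{-\Delta/256}d^{J+1}$, and $e_\xi-M_\xi$ is supported on $\mathcal E$ for every $\xi$.*

*(ii) If $\xi\in\mathcal E$, then $M_\xi=0$. Otherwise $M_\xi=v_0\otimes v_1\otimes\dots\otimes v_J$, and $\lambda(\xi)$ determines both $(v_1,\dots,v_J)$ and $|\xi|$.*

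*(iii) The number of labels is $\lesssim e^{J\Delta}d^J$.*

*Proof.* **Step 1. Covering the frequencies.** Each $\phi_j$ is injective on $B$, because the coordinates of two points of $B$ differ by less than $Q$. Also $|\phi_j|\le L:=Q^{R+1}$ on $B$.

Let $t$ be a uniform integer in $[-L,2L)$. A given integer $y\in[0,K)$ lies in $t+\phi_j(B)$ with probability $|B|/(3L)$. Take $\lceil3L(1+\ln K)/|B|\rceil$ independent translates and apply a union bound. This yields a set $\mathcal T_j$ such that
$$\{0,\dots,K-1\}\subseteq\mathcal T_j+\phi_j(B),\qquad|\mathcal T_j||B|\lesssim K.$$
For each $j$ and $y$, fix one representation $y=t+\phi_j(x)$ with $t\in\mathcal T_j$ and $x\in B$.

**Step 2. The exceptional set.** Write $\xi=((c,a_0),(y_1,a_1),\dots,(y_J,a_J))$, and let $u_j=u_j(c)$ be given by Lemma 4. Define
$$\mathcal E=\{\xi:\ y_j\in\mathcal T_j+\phi_j(B_{u_j})\text{ for some }j\}.$$
For fixed $c$ and $j$, at most $|\mathcal T_j||B_{u_j}|\lesssim e^{-\Delta/256}K$ values of $y_j$ satisfy this condition. This proves the size bound in (i). For $\xi\in\mathcal E$, set $M_\xi=0$. Then $e_\xi-M_\xi$ is supported on $\mathcal E$.

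**Step 3. The labels.** Let $\xi\notin\mathcal E$, and write $y_j=t_j+\phi_j(x_j)$ as in Step 1. Then $x_j\notin B_{u_j}$, so $z_j:=x_j+u_j$ belongs to $B^+$. Set $\lambda(\xi)=(t_j,z_j,a_j)_{j\le J}$, and define $M_\xi=v_0\otimes\dots\otimes v_J$ by
$$v_0=e_{c,a_0},\qquad v_j=\sum_{u\in\mathcal C_j:\ z_j-u\in B}e_{t_j+\phi_j(z_j-u),\,a_j}.$$
The label determines $v_1,\dots,v_J$. It also determines
$$|\xi|=c+\sum_jy_j=\sum_j\big(t_j+\phi_j(z_j)\big).$$
The number of labels is at most $\prod_j(m|\mathcal T_j||B^+|)\lesssim e^{J\Delta}d^J$. This proves (ii) and (iii).

**Step 4. The unwanted entries.** The term $u=u_j$ in $v_j$ is $e_{y_j,a_j}$. For any other term, $x'=z_j-u$ lies in $B$ and satisfies
$$\langle2u_j-\mathbf 1,x'\rangle=\langle2u_j-\mathbf 1,x_j\rangle+\operatorname{dist}(u_j,u)>-R/8+R/4=R/8.$$
Thus $x'\in B_{u_j}$.

Now expand $M_\xi$. Choosing $u=u_j$ in every factor gives $e_\xi$. Every other nonzero term has first frequency $c$, and has a frequency in $\mathcal T_j+\phi_j(B_{u_j})$ in some position $j$. Its index therefore belongs to $\mathcal E$. This completes (i). ∎

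### C.3 Combining the teams

Let $h=256b\tau^2$, and suppose that
$$h(J+1)\le\ell-1.\tag{9}$$
Divide the first $h(J+1)$ tensor factors into $h$ teams. At least the last factor remains outside all teams. Write
$$T=\sum_{\xi_1,\dots,\xi_h,\,\beta}T_{\xi_1,\dots,\xi_h,\beta}\ e_{\xi_1}\otimes\dots\otimes e_{\xi_h}\otimes e_\beta,$$
where $\beta$ indexes the remaining factors. Only indices of total frequency $s$ occur.

For $P\subseteq[h]$, let $T_P$ be the same sum with $e_{\xi_i}$ replaced by $M_{\xi_i}$ for each $i\in P$. Thus $T_\emptyset=T$, and
$$T^{\rm res}:=\sum_{P\subseteq[h]}(-1)^{|P|}T_P=\sum T_{\xi_1,\dots,\xi_h,\beta}\ \bigotimes_{i=1}^h(e_{\xi_i}-M_{\xi_i})\otimes e_\beta.$$

**Step 1. The residual.** By Lemma 5(i), every team index of $T^{\rm res}$ lies in $\mathcal E$. Fixing the indices of the first $\ell-1$ factors and summing over the last gives a tensor of rank at most one. Therefore
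$$\operatorname{rank}T^{\rm res}\le|\mathcal E|^hd^{\ell-1-h(J+1)}\lesssim d^{\ell-1}e^{-h\Delta/256}=d^{\ell-1}e^{-bR}\le d^{\ell-1}/K.$$

**Step 2. The other terms.** Let $P\ne\emptyset$ and choose $i\in P$. Terms of $T_P$ with $\xi_i\in\mathcal E$ vanish. Group the others according to:

- the label $\lambda(\xi_i)$;
- the indices of the $\ell-J-2$ factors outside team $i$, other than the last factor;
- the channel of the last factor.

The label determines $|\xi_i|$, and the total frequency is $s$. These data therefore also determine the frequency of the last factor.

By Lemma 5(ii), the terms in one group are scalar multiples of product tensors that agree in every factor except the first factor of team $i$. Their sum has rank at most one. Counting the groups gives
$$\operatorname{rank}T_P\lesssim e^{J\Delta}d^J\cdot d^{\ell-J-2}\cdot m=d^{\ell-1}K^{-1}e^{J\Delta}.$$

**Step 3. Choosing the parameters.** We have $J\Delta=32bR/\tau^2\le47(\ln K)/\tau^2+O(1)$. Since $T=T^{\rm res}-\sum_{P\ne\emptyset}(-1)^{|P|}T_P$ and $2^h$ is a constant,
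$$\operatorname{rank}T\lesssim d^{\ell-1}K^{-1+47/\tau^2}.$$

Condition (9) reads $768k(96k+1)4^k\le\ell-1$. If it holds for $k=6$, take the largest $k$ for which it holds. Then $\tau^2=4^k\ge c\,\ell/(\log\ell)^2$ for an absolute constant $c>0$. Hence $47/\tau^2\le C_0(\log\ell)^2/\ell$, and the strict inequality on $\gamma$ absorbs the logarithmic factors.

For the finitely many smaller $\ell$, enlarge $C_0$ so that $\gamma>1$. The bound is then trivial. ∎

## Appendix D. Proof of Proposition 2(b) and (c)

In this appendix $h=\ell-1$. For $c\in\{0,\dots,K-1\}^h$, let $c_{-i}$ be $c$ with its $i$-th coordinate removed, and let $s(c)=s-\sum_ic_i$.

**Lemma 6.** *Suppose there are subspaces $U_i(c_{-i})\subseteq V$, of dimension at most $D$, such that $e_{s(c),a}\in\sum_{i=1}^hU_i(c_{-i})$ for all $c$ and $a$. Then $\operatorname{rank}T\le hd^{\ell-2}D$.*

*Proof.* Write $T=\sum e_{c_1,a_1}\otimes\dots\otimes e_{c_h,a_h}\otimes v$, where each $v$ lies in the span of the vectors $e_{s(c),a}$. Split each $v$ into components in the spaces $U_i(c_{-i})$. This splits $T$ into $h$ tensors.

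In the $i$-th tensor, fix the first $h$ indices except the $i$-th. What remains is a matrix whose rows lie in $U_i(c_{-i})$, so it has rank at most $D$. There are $d^{\ell-2}$ such matrices. ∎

It therefore suffices to achieve $D=O(mK^\gamma)$.

### D.1 Proof of part (b)

**Step 1. Interpolation.** List $0,\dots,h$ as $z_0,\dots,z_h$ in order of nondecreasing distance from $h/2$, and put $\operatorname{ord}(z_j)=j$. Then $\operatorname{ord}(z)\le2|z-h/2|$. Define
$$\theta=h^{-1}\,\mathbb E\operatorname{ord}\big(\mathrm{Bin}(h,1/2)\big).$$
We have $\theta\le h^{-1/2}$, and $\theta=3/8$ when $h=2$. Let $r=\lceil\log_2(4hK)\rceil$ and $q=\theta r+\sqrt r$. Set
$$\Omega=\Big\{y\in\{0,\dots,h\}^r:\sum_k\operatorname{ord}(y_k)\le hq\Big\}.$$

Every function $\Omega\to V$ agrees with a polynomial of degree at most $hq$. Indeed, for $y\in\Omega$ consider
$$\prod_k\prod_{j<\operatorname{ord}(y_k)}(x_k-z_j).$$
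This polynomial has degree at most $hq$ and is nonzero at $y$. It vanishes at $y'$ unless $\operatorname{ord}(y'_k)\ge\operatorname{ord}(y_k)$ for all $k$. The evaluation matrix of these polynomials on $\Omega$ is thus triangular and invertible.

**Step 2. Random shifts.** For $\rho\in\{0,\dots,2^r-1\}^h$, let $\beta_i\in\{0,1\}^r$ be the binary digits of $c_i+\rho_i$ modulo $2^r$. Say that $\rho$ *serves* $c$ if $c_i+\rho_i<2^r$ for all $i$ and $\sum_i\beta_i\in\Omega$.

For uniform $\rho$, the first condition fails with probability at most $1/4$. The bits are independent and uniform, so Chebyshev's inequality gives the same bound for the second. Hence there is a list of $O(\log K)$ shifts such that every $c$ is served by one of them.

**Step 3. The subspaces.** For each listed shift and each channel $a$, let $P$ be a polynomial of degree at most $hq$ that agrees on $\Omega$ with
$$y\mapsto e_{s+\sum_i\rho_i-\sum_k2^{k-1}y_k,\ a}.$$
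If $\rho$ serves $c$, then $e_{s(c),a}=P(\beta_1+\dots+\beta_h)$.

Expand this expression in multilinear monomials in the bits. Each monomial has degree at most $q$ in some $\beta_i$. Assigning it to the first such $i$ gives
$$P(\beta_1+\dots+\beta_h)=\sum_{i=1}^h\ \sum_{S\subseteq[r],\,|S|\le q}\Big(\prod_{k\in S}\beta_{ik}\Big)v_{i,S}(\beta_{-i}).$$
Let $U_i(c_{-i})$ be the span of the vectors $v_{i,S}(\beta_{-i})$ over all $S$, all channels and all listed shifts. When $\theta<1/2$, its dimension is at most
$$O(m\log K)\,2^{rH(\theta+r^{-1/2})}=mK^{H(\theta)+o(1)}.$$

This proves (b) when $h^{-1/2}\le3/8$. Otherwise, for each value of $c_3,\dots,c_h$, absorb their sum into $s$. Apply the construction to $c_1,c_2$ alone, and take $U_i=0$ for $i\ge3$. This gives the exponent $H(3/8)$. ∎

### D.2 Proof of part (c)

Choose $\delta\in(0,1/2)$ with $1/h+H(\delta)\le\gamma$. Put
$$R=\lceil(\log_2K)/h\rceil,\qquad n_0=\lceil2^{(2h+2)/\delta}\rceil,\qquad M=n_0R.$$

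**Step 1. A design.** There are sets $A_0,\dots,A_{K-1}\subseteq[M]$ of size $R$ whose pairwise intersections have size at most $\delta R$. This is a design in the sense of [NW94].

To construct one, split $[M]$ into $R$ blocks of size $n_0$. Let each set choose one uniform element from each block, independently. A given pair fails with probability at most $2^Rn_0^{-\delta R}$, and there are fewer than $2^{2hR}$ pairs. The total failure probability is below one.

**Step 2. Labels.** For a frequency $c$ and $x\in\{0,1\}^M$, the label of $(c,x)$ consists of two items: the vector $x$ with its coordinates in $A_c$ set to zero, and the ordered string $x|_{A_c}\in\{0,1\}^R$. There are at most $2^{M+R}$ labels.

Suppose $(c',x')\ne(c,x)$ has the same label. Then $c'\ne c$, and $x'$ vanishes on $A_c\setminus A_{c'}$. Hence $x'$ belongs to
$$E_c=\{x':\ x'\text{ has at most $\delta R$ ones in }A_c\},\qquad|E_c|\le2^{M-(1-H(\delta))R}.$$

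**Step 3. Successive elimination.** Let $\mathcal X=(\{0,1\}^M)^{h-1}$, so that $|\mathcal X|\le K^{hn_0}$. Take $C_1=hn_0$. After padding with zeros, which at most doubles $m$, we can divide the channels into copies of $\mathcal X$. It suffices to treat one copy and obtain dimension $O(|\mathcal X|K^\gamma)$.

For $c=(c_1,\dots,c_h)$ and $x=(x_1,\dots,x_{h-1})\in\mathcal X$, let $v_0(c,x)=e_{s(c),x}$. For $1\le i<h$, define
$$v_i(c,x)=-\sum v_{i-1}(c',x').$$
The sum is over all replacements of $(c_i,x_i)$ by a different pair with the same label. All other coordinates are kept fixed.

The difference $v_{i-1}(c,x)-v_i(c,x)$ is a sum over an entire label class. It therefore depends on $(c_i,x_i)$ only through its label. Let $U_i(c_{-i})$ be the span of these differences as $c_i$ and $x$ vary. Then
$$\dim U_i(c_{-i})\le2^R|\mathcal X|\le2K^{1/h}|\mathcal X|.$$

By induction and Step 2, $v_i(c,x)$ is a combination of vectors $e_{y,x'}$ with $x'_j\in E_{c_j}$ for $j\le i$ and $x'_j=x_j$ for $j>i$. In particular, $v_{h-1}(c,x)$ lies in
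$$U_h(c_{-h})=\operatorname{span}\{e_{y,x'}:\ 0\le y<K,\ x'_j\in E_{c_j}\text{ for all }j<h\}.$$
This space has dimension at most
$$K|\mathcal X|\,2^{-(h-1)(1-H(\delta))R}\le|\mathcal X|K^{1/h+H(\delta)}.$$

Finally, $v_0=\sum_{i<h}(v_{i-1}-v_i)+v_{h-1}$. Lemma 6 completes the proof. ∎
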